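# Delay-Sensitive Communication with Few Block Lengths: Queueing Limits and Optimal Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much better codes, and additional block lengths, can reduce buffer overflow on a Gilbert-Elliott channel whose state is known at the receiver. Packets of geometric length arrive as a Poisson process and are served in order. Each codeword is decoded on its own, under a small undetected-error constraint, and failures are retransmitted. The channel, load and overflow threshold are fixed, and the mean packet length $m$ grows.

Suppose that $J$ block lengths are available and that no codeword mixes packets. For fixed $J$, the smallest overflow probability exceeds that of an error-free link running at capacity by an amount asymptotic to an explicit constant times $(\ln m/m)^{e_J}$, where $e_J=(2^J-1)/(2^{J+1}-1)$. The lower bound covers all codes, decoders and rate-adaptation rules. Thus the single random code of Hamidi-Sepehr, Pfister and Chamberland is asymptotically optimal for one block length, whereas a second length raises the exponent from $1/3$ to $3/7$. Mixing packets within a codeword leaves the exponents unchanged. About $\log_2\ln m$ lengths are necessary and sufficient to bring the excess within a constant factor of its value for unrestricted lengths.

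## I. Introduction

A link that carries packets of random size has two reasons to fall short of capacity. Short codewords need a large fraction of redundancy. Long codewords fit the packets poorly, because the last segment must be padded. Both losses keep packets in the transmit buffer.

Hamidi-Sepehr, Pfister and Chamberland [1] made this tradeoff computable. Extending work on erasure channels [2], they combined Poisson arrivals, geometric packet lengths and a Gilbert-Elliott channel, and searched numerically for the random or BCH code with the smallest overflow probability. Their method ranks the codes in a given family. It does not say what could be gained from other codes, from adapting the rate, or from keeping several block lengths. This article answers these questions for long packets.

Several lines of research are related. Polyanskiy, Poor and Verdú quantified the loss of a single codeword through the channel dispersion $V$ [3], [4]. Their treatment of automatic repeat request in [3] leads to a back-off of about $\sqrt{VN\ln N}$ bits at block length $N$, which we use throughout. Devassy et al. [5] brought finite-length bounds into the analysis of queues. A limited number of transmission lengths has been studied for incremental redundancy [6], [7] and for status updates [8]. These works treat messages of one fixed size, so the problem of fitting a random packet does not arise. The effect of payload size on segmented messages is evaluated for a stop-and-wait protocol in [9]. We know of no earlier lower bound that accounts for both coding and segmentation.

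Our first result gives the asymptotically exact excess overflow probability for every fixed number $J$ of block lengths, with in-order service, separate decoding and one packet per codeword. The transmitter may use any code and any rate at each length, and may even know the future traffic. None of this improves on $J$ random codes with nested segment sizes. Our second result gives the order of the excess uniformly in $J$, and it also covers codewords that mix packets. Decoders that combine several transmissions lie outside both results.

The exponents come from a repeated-squaring recursion. The same recursion, and the same doubly logarithmic threshold, are familiar from batched bandits [10], [11]. Our counting step is in the spirit of Wong and Coppersmith [12]. Counting does not give the exact constant, because sizes that do not divide one another can approximate a packet length in many ways. In the related double-loop problem, such sizes do beat nested ones [13]. We rule this out here with an inequality for successive remainders, Proposition 6.

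## II. Channel Model

The channel moves from state $\mathtt b$ to state $\mathtt g$ with probability $\alpha\in(0,1)$, and back with probability $\beta\in(0,1)$. Its stationary law is $\pi$. In state $c$ it flips the input with probability $\varepsilon_c\in(0,1)$, and these probabilities are not both $1/2$. The receiver sees the states, as does the maximum-likelihood (ML) decoder of [1]. The binary symmetric channel is the case $\varepsilon_{\mathtt g}=\varepsilon_{\mathtt b}$.

Score a channel use in state $c$ by $\log_2(2\varepsilon_c)$ if an error occurs and by $\log_2(2-2\varepsilon_c)$ otherwise. The total over $N$ uses is the information density $I_N$. With $H$ the binary entropy, its asymptotic mean and variance per use are

$$C=1-\sum_c\pi_cH(\varepsilon_c),$$

$$V=\sum_c\pi_c\varepsilon_c(1-\varepsilon_c)\log_2^2\frac{1-\varepsilon_c}{\varepsilon_c}+\pi_{\mathtt g}\pi_{\mathtt b}\frac{2-\alpha-\beta}{\alpha+\beta}\big(H(\varepsilon_{\mathtt b})-H(\varepsilon_{\mathtt g})\big)^2 .$$

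Both are positive. We write $v=V/C$.

We use some standard facts, all uniform in the law of the first state. The sum $I_N$ obeys the central limit theorem. The Perron-Frobenius theorem gives

$$\ln \mathrm E\, e^{t(I_N-NC)}=N\big(Vt^2/2+O(|t|^3)\big)+O(1),\qquad |t|\le1 .$$

Taking $t=\pm N^{-1/2}$ shows that $\mathrm E(I_N-NC)^2=O(N)$. For $a>0$, the Gärtner-Ellis theorem [14] at speed $\ln N$ gives

$$\Pr(I_N<NC-r_N)=N^{-a^2/2+o(1)}\quad\text{whenever } r_N\sim a\sqrt{VN\ln N}. \tag{1}$$

Let $P_{\mathrm s}=1-P_{\mathrm f}$ be the probability of correct decoding. For every $\gamma>0$, every code of length $N$ with $K$ information bits satisfies

$$P_{\mathrm s}\le \Pr(I_N\ge K-\gamma)+2^{-\gamma}, \tag{2}$$

and a uniform random code with ML decoding satisfies

$$P_{\mathrm f}\le \Pr(I_N<K+\gamma)+2^{-\gamma}. \tag{3}$$

These are the classical bounds of Wolfowitz and Shannon; see [3].

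## III. Arrivals, Segmentation, and Feedback

Packets arrive as a Poisson process of rate $\lambda$ per channel use. Their lengths are independent and geometric. We represent a length as $L=\lceil X\rceil$, where the *size* $X$ is exponential with mean $m$. The load $u=\lambda m/C\in(0,1)$ is fixed. Time is measured in units of $1/C$ channel uses, so a codeword lasts $NC$ and packets arrive at rate $u/m$.

A *link with $J$ lengths* has a fixed menu of at most $J$ block lengths and obeys the following rules.

1. Packets are served in order of arrival, through a sequence of *attempts*. An attempt uses a length $N$ from the menu, any integer $K\ge1$, and any code and decoder with these parameters. These choices may be random. They may depend on the past of the channel and the link, and on all past and future traffic.

2. Each attempt is decoded on its own. Given the information in rule 1, its message is uniform and the channel runs as in Section II from some initial law. The decoder outputs a message or declares a failure.

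3. A correct decision delivers $K-h$ bits of the head packet, padded if necessary, where $h\ge0$ is a fixed header length. Any other outcome delivers nothing. Attempts continue until the packet is delivered.

4. As in [1], a genie reports undetected errors. Every code must have undetected error probability at most $\varepsilon_{\mathrm u}$ when the first state is stationary.

Some constraint like the last one is needed, since the genie would otherwise let uncoded bits beat capacity.

A *concatenating link* relaxes rule 3. Its codewords may carry the oldest undelivered bits present at the start of the attempt, regardless of packet boundaries.

## IV. Queueing Model and Limits

Let $Q(t)$ count the packets in the system, which starts empty. For an integer $\tau\ge0$, the overflow probability is

$$P_\tau=\limsup_{t\to\infty}\frac1t\int_0^t\Pr(Q(s)>\tau)\,ds .$$

In [1] time is slotted and the queue is sampled at codeword boundaries. For one code on the binary symmetric channel, both conventions lead to the stationary law (14) below.

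An error-free link of rate $C$ that serves the sizes $X$ is an M/M/1 queue, with overflow probability $u^{\tau+1}$. We call it the *ideal queue* and study the relative excess

$$\Delta_J(m)=\inf \frac{P_\tau}{u^{\tau+1}}-1 ,$$

where the infimum is over links with $J$ lengths. For concatenating links we write $\Delta_J^{\mathrm{cat}}(m)$. Define

$$e_J=\frac{2^J-1}{2^{J+1}-1},\qquad s_j=\frac{2^{J+1}-2^j}{2^{J+1}-1},\qquad W=2-2^{-J}=\frac1{1-e_J},$$

$$c_J=W\prod_{j=1}^J\big(2^{j-1}s_j\big)^{2^{-j}/W},\qquad w=\frac{1+\tau u}{1+\tau}.$$

In both theorems, the channel, $u$, $\tau$, $h$ and $\varepsilon_{\mathrm u}\in(0,\varepsilon_0]$ are fixed. The constant $\varepsilon_0>0$ depends only on the channel.

**Theorem 1.** *For every fixed $J\ge1$, as $m\to\infty$,*

$$\Delta_J(m)\sim(\tau+1)\,c_J\left(\frac{w\,v\ln m}{m}\right)^{e_J}.$$

*This is attained by $J$ random codes with ML decoding and a segmentation that depends only on the packet length. The $j$th block length has order $(m/\ln m)^{s_j}\ln m$.*

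**Theorem 2.** *Put $e_\infty=1/2$. There are $c,c',m_0>0$ such that, for all $m\ge m_0$ and all $1\le J\le\infty$,*

$$c\left(\frac{\ln m}{m}\right)^{e_J}\le\Delta_J^{\mathrm{cat}}(m)\le\Delta_J(m)\le c'\left(\frac{\ln m}{m}\right)^{e_J}.$$

*Hence, for $J=J(m)$, we have $\Delta_J(m)=O(\Delta_\infty(m))$ if and only if $J\ge\log_2\ln m-O(1)$.*

The last assertion follows from $1/2-e_J=1/(2^{J+2}-2)$. The next three sections prove the rest. We write

$$B_J=m(\ln m/m)^{e_J},$$

and $\asymp$ denotes equality up to constant factors.

## V. Probability of Decoding Failure

We first assign to each length a nominal payload $\kappa(N)$. Any attempt to carry more loses, through failures, more than it gains. All probabilities in this section are conditional on the traffic and the past.

**Proposition 3.** *There is $\varepsilon_0>0$ such that the following holds for $\varepsilon_{\mathrm u}\le\varepsilon_0$ and each $a\in(0,1)$. One can write $NC=\kappa(N)+\omega(N)$, with $\kappa(N)\asymp N$, $\omega(N)\asymp\sqrt{N\ln(N+1)}$, and $\omega(N)=a\sqrt{VN\ln N}$ for all large $N$, so that every attempt satisfies*

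$$(K-\kappa(N))^+P_{\mathrm s}\le\zeta_N\,NC\,P_{\mathrm f},\qquad \sup_N\zeta_N<1,\quad\zeta_N\to0, \tag{4}$$

$$\big((K-NC)^+\big)^2P_{\mathrm s}=O(NP_{\mathrm f}). \tag{5}$$

*In particular, $KP_{\mathrm s}\le NC$.*

*Proof.* If $y=K-NC>0$, then (2) with $\gamma=y/2$ and Chebyshev's inequality give $y^2P_{\mathrm s}=O(N)$. With $\gamma=\log_2N$, (2) gives

$$P_{\mathrm f}\ge\Pr(I_N<K-\log_2N)-1/N .$$

For large $N$ and $K>NC$, the central limit theorem keeps this away from zero, which proves (5) for such $N$.

Now take $\omega=a\sqrt{VN\ln N}$. If $K>\kappa$, then (1) gives $P_{\mathrm f}\ge N^{-a^2/2+o(1)}$. Also,

$$(K-\kappa)P_{\mathrm s}\le\omega+y^+P_{\mathrm s}=O(\sqrt{N\ln N}).$$

So (4) and (5) hold for all $N$ beyond some $N_a$, with $\zeta_N=N^{(a^2-1)/2+o(1)}\le1/2$. For these lengths, (4) implies $KP_{\mathrm s}\le\max(\kappa,NC/2)<NC$.

Next consider $N<N_{1/2}$. Given the states, the likelihoods of any two inputs differ by a bounded factor. Each decoding region is therefore reached from each of the other $2^K-1$ codewords with comparable probability. This gives $(2^K-1)P_{\mathrm s}=O(\varepsilon_{\mathrm u})$ for the stationary initial law, and hence for every initial law. Choose $\varepsilon_0$ so that $KP_{\mathrm s}\le C/2$ for these lengths. Then $P_{\mathrm f}\ge1/2$, and (5) follows.

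For each $N$, the supremum of $KP_{\mathrm s}$ is now strictly below $NC$. For the finitely many $N<N_a$, set $\kappa(N)=\zeta NC$, with $\zeta<1$ chosen so that $KP_{\mathrm s}\le\kappa(N)$. Then $(K-\kappa)P_{\mathrm s}\le\kappa P_{\mathrm f}$, which is (4). ∎

For a packet of size $X$, let $T$ be the total duration of its attempts, and call $D=T-X$ its *overhead*. The lower bounds use rule 3 only through the fact that the values of $K$ in the successful attempts sum to at least $X$. A lucky packet can have $D<0$, but this effect is small.

**Proposition 4.** *The negative part of the overhead satisfies $\mathrm E\,D^-=O(\sqrt X)$.*

*Proof.* Consider the attempts that end while the total duration is at most $X$. Whether an attempt qualifies is known when it starts.

For such an attempt with $K>NC$, put $\xi=K-NC$ on success and $\xi=-(K-NC)P_{\mathrm s}/P_{\mathrm f}$ on failure. If $K\le NC$, put $\xi=0$. These are martingale differences, with conditional variance $O(N)$ by (5). Hence $\mathrm E(\sum\xi)^2=O(X)$.

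Since $KP_{\mathrm s}\le NC$, we have $\xi\ge K\mathbf 1_{\mathrm{success}}-NC$. If $T<X$, every attempt qualifies, and so $X-T\le\sum\xi$. ∎

## VI. Segmentation Overhead

Fix $a\in(0,1)$ and a menu $N_1>N_2>\cdots$. Write $\kappa_j=\kappa(N_j)$, $\omega_j=\omega(N_j)$ and $\sigma_j=\omega_j/\kappa_j$.

### A. Order of the Block Lengths

The sizes that can be matched within a budget $b$ form the set

$$\mathcal S_b=\Big\{\sum_jk_j\kappa_j-x:\ k_j\in\mathbb N_0,\ x\in\mathbb R,\ \sum_jk_j\omega_j+|x|\le b\Big\}.$$

**Proposition 5.** *Fix $c_0>0$. Suppose that the menu has at most $J$ lengths, that $b\ge\sqrt m$, and that $\mathcal S_b$ has Lebesgue measure at least $c_0m$. Then $b\ge cB_J$ for $m\ge m_0$, where $c$ and $m_0$ do not depend on $J\le\infty$. If $J<\infty$ is fixed and $b=O(B_J)$, then for large $m$ the menu has exactly $J$ lengths, and*

$$\kappa_j\asymp(m/\ln m)^{s_j}\ln m,\qquad\sigma_j\asymp(m/\ln m)^{-s_j/2}. \tag{6}$$

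*Proof.* Discard the lengths with $\omega_j>b$, which cannot be used. A finite number $J'$ remain, so it suffices to treat finite $J$. Put $\sigma_{J'+1}=1$.

The count $k_j$ takes at most $n_j=2b/\omega_j$ values. We have $\sigma_j\asymp\sqrt{\ln(N_j+1)/N_j}$, which is bounded and, up to constants, increasing in $j$. Once $k_1,\dots,k_j$ are fixed, the remaining terms therefore range over an interval of length $O(b/\sigma_{j+1})$. For a constant $\Gamma$ independent of $J$, this gives

$$m\le \Gamma\,n_1\cdots n_j\,b/\sigma_{j+1},\qquad0\le j\le J'.$$

Let $r$ be the number of remaining lengths that are at least $m^{1/4}$. There is $\ell\asymp\ln m$ with $\sigma_j\omega_j\ge\ell$ for $j\le r$. Define

$$g_j=\frac{2\Gamma b^2}{m\ell}\,n_1\cdots n_j .$$

The preceding bound reads $g_j\ge2b\sigma_{j+1}/\ell$. For $j<r$, the right side is at least $n_{j+1}$, so $g_{j+1}=g_jn_{j+1}\le g_j^2$. Consequently,

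$$g_0^{2^r}\ge g_r\ge2b\sigma_{r+1}/\ell .$$

If $r=J$, this gives $g_0^{2^J}\ge b/\ell$.

If $r<J$, then $\sigma_{r+1}$ is at least a constant times $m^{-1/8}$. Since $b\ge\sqrt m$, we get $g_0>1$, and one more squaring gives $g_0^{2^J}\ge m^{1/5}b/\ell$ for large $m$.

In either case $b/\ell\ge(m/(2\Gamma\ell))^{1-e_J}$, which is the first claim.

Now let $J$ be fixed and $b\asymp B_J$. Then $g_0^{2^J}\asymp b/\ell$, which forces $r=J$. The chain

$$b/\ell\le g_J\le g_j^{2^{J-j}}\le g_0^{2^J}$$

gives $g_j\asymp(b/\ell)^{2^{j-J}}$. Hence $\omega_j=2bg_{j-1}/g_j\asymp(m/\ln m)^{s_j/2}\ln m$. Finally, $\kappa_j\asymp\omega_j^2/\ln m$, and (6) follows. ∎

### B. An Inequality for Successive Remainders

Greedy segmentation leaves, at each level, a remainder that is nearly uniform over one segment. Other rules can shrink later remainders by enlarging earlier ones. With the weights $2^{-j}$, this exchange never pays.

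**Proposition 6.** *Let $y_1,\dots,y_J$ be nonnegative random variables. Suppose that, for each $j$, the vector $(y_1,\dots,y_{j-1},\,y_j\bmod1)$ has a Lebesgue density bounded by one. Then*

$$\prod_{j=1}^J(2\,\mathrm Ey_j)^{2^{-j}}\ge1 .$$

*Proof.* The means are positive, and we may assume that they are finite. Let

$$\theta=\sqrt8/3,\qquad\Phi(t)=\max\{t^2,\theta t^{3/2}\}.$$

This function is convex and $\Phi(1)=1$. For $t,M\in[0,1]$, it satisfies $\Phi(t)\le t$ and $\Phi(Mt)\ge M^2\Phi(t)$.

*Step 1: two classical bounds of Carlson type.* Let $g$ be a probability density on $[0,\infty)$ with mean $\mu$. Hölder's inequality gives

$$x-\mu\le\int(x-y)^+g(y)\,dy\le\|g\|_p\,\|(x-\cdot)^+\|_{p/(p-1)} .$$

The choices $(x,p)=(3\mu,2)$ and $(4\mu,3/2)$ yield

$$\int g^2\ge\frac4{9\mu},\qquad\int g^{3/2}\ge\frac{3\sqrt3}{8\sqrt\mu}. \tag{7}$$

*Step 2: a discrete inequality.* Every probability vector $(q_i)_{i\ge0}$ with finite mean $t$ satisfies

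$$(1+2t)\sum_i\Phi(q_i)\ge1. \tag{8}$$

To see this, apply the second bound in (7) to the density equal to $q_i$ on $[i,i+1)$, whose mean is $t+1/2$. The left side of (8) is then at least $\sqrt{3(1+2t)}/2$, which settles the case $t\ge1/6$.

For $t<1/6$, put $r=\sum_{i\ge2}iq_i$. Then $q_1=t-r$ and $q_0\ge1-t+r/2$. By convexity,

$$q_0^2+\theta q_1^{3/2}\ge(1-t)^2+\theta t^{3/2}+r\big(1-t-\tfrac32\theta\sqrt t\big)\ge(1-t)^2+\theta t^{3/2}.$$

The left side of (8) is therefore at least $1-3t^2+\theta(1+2t)t^{3/2}$. This is at least one, because $8(1+2t)^2\ge81t$ on $[0,1/6]$.

*Step 3: one level.* Let $f\ge0$ on $[0,\infty)$ have finite first moment and satisfy $\sum_if(y+i)\le1$ almost everywhere. With $M=\int f\le1$, we claim that

$$\Big(2\int yf\Big)\Big(\int\Phi(f)\Big)\ge\Phi(M)^2=\max\{M^4,\tfrac89M^3\}. \tag{9}$$

Assume $M>0$. The bound $\frac89M^3$ follows from the first part of (7), applied to $f/M$.

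For the other bound, let $Mq_i=\int_i^{i+1}f$ and $t=\sum iq_i$. The image of $f$ modulo one has mass $M$ and density at most one, so its first moment is at least $M^2/2$. Splitting $y$ into its fractional and integer parts gives

$$2\int yf\ge M^2+2Mt\ge M^2(1+2t).$$

Jensen's inequality gives $\int\Phi(f)\ge\sum\Phi(Mq_i)\ge M^2\sum\Phi(q_i)$. Now (8) completes the proof of (9).

*Step 4: telescoping.* By hypothesis, $(y_1,\dots,y_j)$ has a density $f_j$ whose integer translates in the last coordinate sum to at most one. Let $Z_j=\int\Phi(f_j)\in(0,1]$, with $f_0=Z_0=1$.

Apply (9) in the last coordinate, where $M=f_{j-1}$. Take square roots, integrate over the other coordinates, and use the Cauchy-Schwarz inequality. This gives $Z_{j-1}^2\le(2\,\mathrm Ey_j)Z_j$. Hence

$$\prod_j(2\,\mathrm Ey_j)^{2^{-j}}\ge\prod_j(Z_{j-1}^2/Z_j)^{2^{-j}}=Z_J^{-2^{-J}}\ge1 .\qquad∎$$

### C. Overhead of One Packet

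The queueing argument needs a bound that holds for a reweighted size distribution and does not rely on rare, very long delays.

**Proposition 7.** *Suppose that $X/m$ has a fixed density with bounded support and mean $\mu$. Fix $\eta>0$. For every link with $J$ lengths and all $m\ge m_0$,*

$$\mathrm E\min(D^+,\eta m)\ge cB_J, \tag{10}$$

*where $c$ and $m_0$ do not depend on $J\le\infty$. For fixed $J<\infty$, uniformly over links,*

$$\mathrm E\min(D^+,\eta m)\ge(1-o(1))\,c_J\,(\mu m)^{1-e_J}(v\ln m)^{e_J}. \tag{11}$$

*Proof.* Let $X\le\Lambda m$, and put $\bar D=\max\{\sqrt m,\ \mathrm E\min(D^+,\eta m)\}$. We may assume that $\bar D=O(B_1)=o(m)$, since otherwise there is nothing to prove.

*Reduction to counting.* Call an attempt *early* if it ends while the total duration is at most $2\Lambda m$. If some attempt is not early, then $D>\Lambda m$. This has probability $O(\bar D/m)=o(1)$. Define

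$$G=\sum_{\text{early}}(K-\kappa(N))^+\mathbf 1_{\mathrm{success}},\qquad Y=\sum_{\text{early}}\big(NC-K\mathbf 1_{\mathrm{success}}\big).$$

We always have $Y\le2\Lambda m$, and $Y\le D$ when all attempts are early. Hence $Y\le2\min(D^+,\Lambda m)$ and $\mathrm EY=O(\bar D)$.

Each term of $Y$ is at least $NC\,\mathbf 1_{\mathrm{failure}}$ minus the corresponding term of $G$. Let $\zeta<1$ be the supremum of $\zeta_N$ over the menu. Earliness is known when an attempt starts, so (4) gives $\mathrm EY\ge(1/\zeta-1)\mathrm EG$. Thus

$$\mathrm EG=O(\zeta\bar D).$$

Suppose that all attempts are early. Let $k_j$ count the successes at length $N_j$, and put $x=\sum k_j\kappa_j-X$. Then

$$x\ge-G,\qquad D\ge\sum k_j\omega_j+x,\qquad\sum k_j\omega_j+|x|\le D^++2G. \tag{12}$$

By Markov's inequality, $X\in\mathcal S_b$ with probability at least $1/2$, where $b$ is a large constant multiple of $\bar D$. Since $X/m$ has a fixed density, $\mathcal S_b$ has measure at least $c_0m$ for some fixed $c_0>0$. Proposition 5 gives $\bar D\ge cB_J$. As $B_J\ge\sqrt{m\ln m}$, this proves (10).

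*Passage to a limit.* Fix $J$ and write $B=B_J$. To prove (11), it suffices to consider sequences of links with $\bar D=O(B)$. Then (6) holds, so all lengths diverge, $\zeta\to0$ and $\mathrm EG=o(B)$.

Let $R_j=X-\sum_{i\le j}k_i\kappa_i$ and $\sigma_{J+1}=1$. Define

$$y_0=X/m,\qquad y_j=R_j/\kappa_j\quad(0<j<J),\qquad y_J=x/\kappa_J=-R_J/\kappa_J,$$

$$A_0=m\sigma_1,\qquad A_j=\kappa_j\sigma_{j+1}\quad(1\le j\le J).$$

Since $s_j-s_{j+1}/2=1-e_J$, (6) gives $A_j\asymp B$ for all $j$. It also gives $\sigma_j/\sigma_{j+1}\to0$. For $j<J$, (12) therefore yields

$$A_jy_j=\sigma_{j+1}\Big(\sum_{i>j}k_i\kappa_i-x\Big)=k_{j+1}\omega_{j+1}+o_P(B),$$

where $o_P(B)/B\to0$ in probability. Also, $A_Jy_J=x\ge-o_P(B)$.

It follows that $(y_0,\dots,y_J)$ is tight, that its weak limits are nonnegative, and that

$$D\ge\sum_{j=0}^JA_jy_j-o_P(B).$$

Pass to a subsequence along which each $A_j/B$ converges and the vector converges weakly to $(y_0^*,\dots,y_J^*)$.

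*The limit satisfies Proposition 6.* Let $U_1,\dots,U_j$ be bounded open intervals. Consider the event that $y_i\in U_i$ for $1\le i<j$ and $y_j\in U_j+\mathbb Z$. Define periodic sets backwards by

$$\mathcal E_j=\pm\kappa_j(U_j+\mathbb Z),\qquad\mathcal E_i=(\kappa_iU_i\cap\mathcal E_{i+1})+\kappa_i\mathbb Z,$$

with the minus sign only if $j=J$. On this event, $R_{i-1}\in\mathcal E_i$ for every $i\le j$. In particular, $X\in\mathcal E_1$.

The set $\mathcal E_j$ covers a fraction at most $|U_j|$ of the line. The fraction covered by $\mathcal E_i$ is at most $|U_i|+\kappa_{i+1}/\kappa_i$ times that covered by $\mathcal E_{i+1}$. The period of $\mathcal E_1$ is $\kappa_1=o(m)$. Approximating the density of $X/m$ in $L^1$ by step functions gives

$$\Pr(X\in\mathcal E_1)\le\prod_i|U_i|+o(1).$$

The event is open in the coordinates $y_i$, so its probability under the limit law is at most $\prod|U_i|$. This is the hypothesis of Proposition 6.

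*The constant.* By Fatou's lemma, $\mathrm E\min(D^+,\eta m)\ge\sum A_j\mathrm Ey_j^*-o(B)$. The weighted inequality of arithmetic and geometric means gives

$$\sum_{j=0}^JA_j\mathrm Ey_j^*\ge W\prod_{j=0}^J\big(2^jA_j\mathrm Ey_j^*\big)^{2^{-j}/W}.$$

The powers of the block lengths cancel in the product, because

$$\prod_{j=0}^JA_j^{2^{-j}}=m\prod_{j=1}^J(\kappa_j\sigma_j^2)^{2^{-j}}. \tag{13}$$

By (6), $\kappa_j\sigma_j^2\sim a^2v\,s_j\ln m$. Using $\mathrm Ey_0^*=\mu$ and Proposition 6, we obtain the lower bound

$$(1-o(1))\,W\Big[\mu m\prod_{j=1}^J\big(2^{j-1}a^2v\,s_j\ln m\big)^{2^{-j}}\Big]^{1/W}.$$

Letting $a\uparrow1$ gives (11). ∎

## VII. Queueing Behavior

### A. Lower Bounds

Drive the link and the ideal queue with the same traffic. Let $t_n$ be the arrival times, and let $d_n$ and $d_n^0$ be the departure times in the two systems.

For $t\in[t_{n+\tau},t_{n+\tau+1})$, we have $Q(t)>\tau$ exactly when $d_n>t$. The overflow time in this interval is thus $\psi_n(d_n)$, where

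$$\psi_n(d)=\min\{(d-t_{n+\tau})^+,\ t_{n+\tau+1}-t_{n+\tau}\}.$$

This function is nondecreasing and 1-Lipschitz.

Take one busy period of the ideal queue and number its packets $1,\dots,\nu$. Then $d_n\ge d_n^0+\sum_{i\le n}D_i$ for $n\le\nu$. Call $n$ *critical* if it leaves exactly $\tau$ packets behind in the ideal queue, that is, if $t_{n+\tau}\le d_n^0<t_{n+\tau+1}$. Call it *$\eta$-critical* if, in addition, $d_n^0+n\eta m\le t_{n+\tau+1}$. On every sample path,

$$\sum_{n\le\nu}\big[\psi_n(d_n)-\psi_n(d_n^0)\big]\ge\sum_{n\ \eta\text{-critical}}\ \sum_{i\le n}\min(D_i^+,\eta m)-\nu\sum_{i\le\nu}D_i^- .$$

The last term has mean $O(\sqrt m)$, by Proposition 4 and the finiteness of all moments of an M/M/1 busy period.

In the double sum, keep only the pairs $(i,n)$ with $X_i\le m/\eta$. Weight each realization of the traffic by its number of retained pairs, and select one pair uniformly. After scaling by $m$, the law of the traffic does not depend on $m$. The selected $X_i/m$ therefore has a fixed density on $[0,1/\eta]$; call its mean $\mu_\eta$. The weights depend only on the traffic, so the conditional bounds of Section V remain valid. Proposition 7 thus applies to the selected packet.

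Let $\rho_\eta/m$ be the long-run number of retained pairs per unit time. The bounds are uniform over busy periods, and the ideal cycles are independent with mean length $m/(u(1-u))$. Summing over cycles gives

$$P_\tau\ge u^{\tau+1}+(1-o(1))\frac{\rho_\eta}{m}\,c_J(\mu_\eta m)^{1-e_J}(v\ln m)^{e_J}-O(m^{-1/2}).$$

It remains to find the limits of $\rho_\eta$ and $\mu_\eta$. Critical departures occur at rate $(1-u)u^{\tau+1}/m$. The M/M/1 queue is reversible [15]. Viewed backwards from a critical departure, it is an M/M/1 queue started with $\tau+1$ packets.

The time this reversed queue takes to empty is $X_1+\dots+X_n$, with mean $(\tau+1)m/(1-u)$. Its number of arrivals in that time is $n-1$, with mean $(\tau+1)u/(1-u)$. By monotone convergence, as $\eta\downarrow0$,

$$\rho_\eta\to u^{\tau+1}(1+\tau u),\qquad\mu_\eta\to\frac{1+\tau}{1+\tau u}=\frac1w .$$

Substitution proves the lower bound in Theorem 1.

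For a concatenating link, regard packets $1,\dots,n$ of the busy period as one packet of size $X_1+\dots+X_n$. Only attempts that start at or after $t_1$ can carry its bits. Let $\tilde D_n$ be the total duration of these attempts up to $d_n$, minus that size. Then $d_n\ge d_n^0+\tilde D_n$, and

$$\sum_{n\le\nu}\big[\psi_n(d_n)-\psi_n(d_n^0)\big]\ge\sum_{n\ \eta\text{-critical}}\min(\tilde D_n^+,\eta m)-\sum_{n\le\nu}\tilde D_n^- .$$

Fix a small $\eta$, keep the terms with $X_1+\dots+X_n\le m/\eta$, and reweight as before. Proposition 4 and (10) give

$$P_\tau-u^{\tau+1}\ge cB_J/m-O(m^{-1/2}),$$

uniformly in $J$. Since $B_J\ge\sqrt{m\ln m}$, this proves the lower bound in Theorem 2.

### B. Random Codes with Nested Segments

Choose integer payloads $K_1>\dots>K_J$, each divisible by the next. Write

$$K_J\lfloor X/K_J\rfloor=\sum_jk_jK_j,\qquad0\le k_j<K_{j-1}/K_j\quad(j\ge2).$$

Send $k_j$ segments of size $K_j$ for each $j$, followed by one padded segment of size $K_J$. This rule depends only on $L$, and for $J=1$ it is the rule of [1].

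Fix $a>1$. Let $N_j$ be the least integer with

$$N_jC-a\sqrt{VN_j\ln N_j}\ge K_j+h,$$

and use a random code with $K_j+h$ information bits and ML decoding. In this subsection, put $\omega_j=N_jC-K_j\sim a\sqrt{vK_j\ln K_j}$ and $\sigma_j=\omega_j/K_j$.

By (1) and (3) with $\gamma=\log_2N_j$, the failure probability from any initial state is at most some $p_j=o(N_j^{-1/2})$. The undetected-error constraint is therefore met for large payloads. The mean retransmission time per segment is $o(\omega_j)$.

The numbers of attempts are dominated by independent geometric variables with failure probabilities $p_j$. Departure times are monotone in service times, so it suffices to bound the resulting M/G/1 queue. Its service time is $T=X+D$, with $D\ge0$. The Pollaczek-Khinchine formula [15] reads

$$\mathrm Ez^Q=\frac{(1-\varrho)(1-z)}{1-z/\Psi},\qquad\Psi=\mathrm Ee^{-sT/m},\quad s=u(1-z),\quad\varrho=\frac{u\,\mathrm ET}{m}. \tag{14}$$

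*Upper bound in Theorem 1.* Put

$$A=\frac{c_J}{W}\Big(\frac mw\Big)^{1-e_J}(v\ln m)^{e_J},\qquad\bar\sigma_j=\sqrt{\frac{v\,s_j\ln m}{K_j}},\qquad\bar\sigma_{J+1}=1 .$$

For $j=J,\dots,1$, choose

$$K_j\sim2^{1-j}A/\bar\sigma_{j+1}. \tag{15}$$

Then $K_j\asymp(m/\ln m)^{s_j}\ln m$. Successive ratios diverge, so divisibility can be arranged. We have $\sigma_j\sim a\bar\sigma_j$, and the cancellation in (13) gives $(m/w)\bar\sigma_1\sim A$.

Let $F$ be the retransmission time and write $B=B_J$. Since each $\omega_j=o(B)$,

$$D=\sigma_1X+\varphi(X)+F+o(B),$$

$$\varphi(X)=\sum_{j<J}\sigma_{j+1}(X\bmod K_j)+K_J-(X\bmod K_J).$$

The function $\varphi$ is $O(B)$ and has period $K_1=o(m)$. Denote its mean over a period by $\delta m$. By (15),

$$\delta m\le(a+o(1))\sum_{j=1}^J2^{-j}A .$$

Also, $\mathrm EF=o(B)$ and $\mathrm ED^2=O(B^2+BK_1)=o(Bm)$. A first-order expansion, uniform on $|z|\le1/2$, gives

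$$1/\Psi=1+s+s\sigma_1+s(1+s)\delta+o(B/m),\qquad\varrho=u(1+\sigma_1+\delta)+o(B/m).$$

Substituting into (14), we find

$$\frac{1-\mathrm Ez^Q}{1-z}=\frac{\varrho}{1-\varrho z}-\frac{(1-u)u^2\delta z}{(1-uz)^2}+o(B/m).$$

The coefficient of $z^\tau$ on the left is $\Pr(Q>\tau)$. Cauchy's formula therefore gives

$$\Pr(Q>\tau)=u^{\tau+1}\big[1+(\tau+1)(\sigma_1+w\delta)\big]+o(B/m).$$

Finally,

$$\sigma_1+w\delta\le(a+o(1))\frac{wWA}{m}=(a+o(1))\,c_J\Big(\frac{wv\ln m}{m}\Big)^{e_J}.$$

Letting $a\downarrow1$ slowly with $m$ completes the proof of Theorem 1. ∎

*Upper bound in Theorem 2.* We may assume that $J\le\lceil\log_2\ln m\rceil$, since $B_J=O(B_\infty)$ at that value. Take $a=2$, and let $K_j$ be

$$4^{-j}(m/\ln m)^{s_j}\ln m$$

rounded up to a power of two. All payloads are at least $\sqrt m/(4\ln^2m)$. A segment of size $K_j$ thus has mean overhead $O(\sqrt{K_j\ln m})$, including retransmissions, uniformly in $j$ and $J$. With $K_0=m$,

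$$\mathrm ED=O\Big(K_J+\sum_{j=0}^{J-1}K_j\sqrt{\frac{\ln m}{K_{j+1}}}\Big)=O\Big(\sum_{j=0}^J2^{-j}B_J\Big)=O(B_J).$$

On $|z|\le1/2$, both $\Psi$ and $\varrho$ differ from their ideal values by $O(\mathrm ED/m)$. By (14) and Cauchy's formula, so does the overflow probability. ∎

## VIII. Performance Evaluation

The first values in Theorem 1 are as follows.

| $J$ | $e_J$ | $c_J$ | Block-length exponents $s_j$ |
|---|---|---|---|
| 1 | $1/3$ | 1.310 | $2/3$ |
| 2 | $3/7$ | 1.707 | $6/7,\ 4/7$ |
| 3 | $7/15$ | 2.061 | $14/15,\ 12/15,\ 8/15$ |

For one length, (15) gives a closed-form, asymptotically optimal choice of the parameters that [1] finds by search:

$$N^*\sim\left(\frac{2Vm^2\ln m}{3w^2C^4}\right)^{1/3},\qquad K^*=N^*C-(1+o(1))\sqrt{VN^*\ln N^*}.$$

For given state probabilities and crossover probabilities, channel memory enters only through $V$. The threshold enters only through $w$, which falls from $1$ toward $u$ as $\tau$ grows. The length chosen for overflow is thus $w^{-2/3}$ times the length chosen for utilization ($\tau=0$). This factor changes little once $\tau u$ is large, in line with the insensitivity to the threshold reported in [1].

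The binary symmetric example of [1] has $C=0.531$, $V=0.904$, $m\approx88$, $u\approx0.29$ and $\tau=10$. The formula gives $N^*\approx128$. The curves in [1] reach about $2.8\times10^{-3}$ at $N=130$, close to their minimum of $2.6\times10^{-3}$ at $N=150$. Setting $w=1$ would give $N\approx64$, and the nearest plotted length, $N=70$, reaches only $9.3\times10^{-3}$. This comparison is illustrative. Packets this short are outside the range in which Theorem 1 approximates the overflow probability itself.

## IX. Conclusions

For long packets served in order with separately decoded codewords, the number of block lengths determines the order of the excess overflow probability. When codewords do not mix packets and that number is fixed, random codes with nested segments also attain the best constant. The single-code design of [1] therefore gains nothing at leading order from better codes or from rate adaptation. A second block length reduces its excess by a factor of order $(m/\ln m)^{2/21}$, and about $\log_2\ln m$ lengths give the full possible factor, of order $(m/\ln m)^{1/6}$.

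The exact constant for concatenating links remains open. So do the limits when decoders combine transmissions, or when the channel memory grows with the packet length.

## References

[1] F. Hamidi-Sepehr, H. D. Pfister, and J.-F. Chamberland, "Delay-sensitive communication over fading channel: Queueing behavior and code parameter selection," arXiv:1309.3307, 2013.

[2] P. Parag, J.-F. Chamberland, H. D. Pfister, and K. R. Narayanan, "Code-rate selection, queueing behavior, and the correlated erasure channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Dispersion of the Gilbert-Elliott channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] R. Devassy, G. Durisi, G. C. Ferrante, O. Simeone, and E. Uysal, "Reliable transmission of short packets through queues and noisy channels under latency and peak-age violation guarantees," arXiv:1806.09396, 2018.

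[6] K. Vakilinia, S. V. S. Ranganathan, D. Divsalar, and R. D. Wesel, "Optimizing transmission lengths for limited feedback with non-binary LDPC examples," arXiv:1602.05072, 2016.

[7] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length feedback codes with several decoding times for the Gaussian channel," arXiv:2103.09373, 2021.

[8] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[9] T. Ikegawa, "Effect of payload size on goodput when message segmentations occur for wireless networks: Case of packet corruptions recovered by stop-and-wait protocol," arXiv:1903.10171, 2019.

[10] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[11] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

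[12] C. K. Wong and D. Coppersmith, "A combinatorial problem related to multimodule memory organizations," *J. ACM*, vol. 21, 1974.

[13] M. A. Fiol, J. L. A. Yebra, I. Alegre, and M. Valero, "A discrete optimization problem in local networks and data alignment," *IEEE Trans. Comput.*, vol. C-36, 1987.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
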